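# Universal Contextual Composition Is Characterized by Weighted Matchings and Is coNP-Complete to Decide

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a randomized mechanism with a finite or countable execution space and symmetric neighbor relations. It is $(\varepsilon,\delta)$-*universally contextually composable* (UCC) if following it by any $(\eta,\gamma)$-private context gives an $(\varepsilon+\eta,\delta+\gamma)$ guarantee. Neighbor-preserving differential obliviousness (NPDO) is known to be sufficient for UCC, and a three-point example shows that it is not necessary.

We give a condition that is both necessary and sufficient: for every $t\ge1$, neighboring execution laws admit a fractional matching of mass at least $1-\delta$ in which distant executions may be matched at a price exponential in their distance, with base $t$.

We also determine the optimal converse for reflexive output relations. In particular, for $\varepsilon'\ge\varepsilon$,

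$$(\varepsilon,0)\text{-UCC}\quad\Longrightarrow\quad\Big(\varepsilon',\frac1{1+e^{\varepsilon'-\varepsilon}}\Big)\text{-NPDO},$$

and the constant is best possible for every reflexive relation that is not transitive. The gap affects accuracy. With a constant view, an integer can be rounded to an even integer under $(0,0)$-UCC with expected error at most $5/2$, whereas $(\varepsilon,\delta)$-NPDO forces worst-case expected error at least $1/(18(\varepsilon+\delta))$.

Finally, for fixed rational $e^\varepsilon$ and rational $\delta<1$, deciding UCC exactly for an explicitly tabulated finite mechanism is coNP-complete. Unless NP = coNP, the converse therefore fails for every sufficient condition that has efficiently checkable witnesses.

## Contents

1. Introduction
2. Preliminaries
3. Overview
4. Proof of the Main Theorem

## 1 Introduction

A differentially oblivious algorithm has a differentially private access pattern, but its output is hidden and unconstrained [CCMS22]. When that output is passed to a second private algorithm, the pipeline can lose its privacy. Zhou, Shi, Chan, and Maimon proposed NPDO as a condition on the first stage that prevents this [ZSCM23]. A recent manuscript [Ano26] isolates the property that NPDO is meant to ensure and calls it universal contextual composability. Its main theorem says that NPDO implies this property and that one mechanism on a three-point path refutes the converse at $\varepsilon=\delta=0$.

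That theorem does not say which mechanisms compose, how far from NPDO they can be, or whether another equally checkable definition would capture them. We answer all three questions.

Let $P_x$ be the law of the view and output of a mechanism $M$ on input $x$. It is a distribution on a finite or countable space $\Omega=\mathcal V\times\mathcal Y$. Inputs and outputs carry symmetric neighbor relations $\sim_{\mathcal X}$ and $\sim_{\mathcal Y}$. Write $aRb$ if the executions $a,b$ have equal views and neighboring outputs, and put $R(S)=\{b: aRb\text{ for some }a\in S\}$. Then $M$ is $(\varepsilon,\delta)$-*NPDO* if

$$P_x(S)\le e^\varepsilon P_{x'}(R(S))+\delta\qquad(x\sim_{\mathcal X}x',\ S\subseteq\Omega).$$

A Markov kernel $K$ from $\Omega$ to a measurable space is $(\eta,\gamma)$-*admissible* if $K(a,A)\le e^\eta K(b,A)+\gamma$ for all $aRb$ and all events $A$. The mechanism is $(\varepsilon,\delta)$-*UCC* if

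$$(P_xK)(A)\le e^{\varepsilon+\eta}(P_{x'}K)(A)+\delta+\gamma\qquad(x\sim_{\mathcal X}x')$$

for all $\eta\ge0$, $\gamma\in[0,1]$, all $(\eta,\gamma)$-admissible $K$, and all $A$.

Let $d$ be the graph distance of $R$, with $d(a,a)=0$. A *route* from $a$ to $b$ is a tuple $r=(a,b,i,j)$ with integers $i,j\ge0$ and $i+j=d(a,b)<\infty$. For $t\ge1$, write $[n]=1+t+\dots+t^{n-1}$, with $[0]=0$. Given $\varepsilon$, a $t$-*weighted matching* of two laws $(P,Q)$ is a function $w\ge0$ on routes such that

$$\sum_{r\text{ from }a}t^i\,w(r)\le P(a)\qquad(a\in\Omega),\tag{1}$$

$$\sum_{r\text{ to }b}t^j\,w(r)\le e^\varepsilon t\,Q(b)\qquad(b\in\Omega),\tag{2}$$

$$\operatorname{len}(w):=\sum_r([i]+[j])\,w(r)\le1.\tag{3}$$

Its mass is $\operatorname{mass}(w)=\sum_rw(r)$. To state the converse, define

$$\Psi(q)=\delta+\min\Big\{e^\varepsilon q+\frac12,\ \inf_{t\ge1}\Big(e^\varepsilon tq+\frac{1+\delta}{1+t}\Big)\Big\}.$$

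**Theorem 1.1 (Characterization, optimal converse, and hardness).** *Fix $\varepsilon\ge0$ and $\delta\in[0,1]$. Execution spaces are finite or countable throughout.*

**(a)** *A mechanism is $(\varepsilon,\delta)$-UCC if and only if, for every ordered pair $x\sim_{\mathcal X}x'$ and every $t\ge1$, the pair $(P_x,P_{x'})$ has a $t$-weighted matching of mass at least $1-\delta$. Moreover, any $e^\eta$-weighted matching $w$ of this pair gives, for every $(\eta,\gamma)$-admissible $K$ and every event $A$,*

$$(P_xK)(A)\le e^{\varepsilon+\eta}(P_{x'}K)(A)+1-\operatorname{mass}(w)+\gamma\operatorname{len}(w).\tag{4}$$

**(b)** *Suppose $\sim_{\mathcal Y}$ is reflexive. For an $(\varepsilon,\delta)$-UCC mechanism, any $x\sim_{\mathcal X}x'$, and any $S\subseteq\Omega$, the numbers $p=P_x(S)$ and $q=P_{x'}(R(S))$ satisfy*

$$p\le\Psi(q),\qquad1-q\le\Psi(1-p).\tag{5}$$

*In particular, $(\varepsilon,0)$-UCC implies $(\varepsilon',1/(1+e^{\varepsilon'-\varepsilon}))$-NPDO for every $\varepsilon'\ge\varepsilon$. If $\sim_{\mathcal Y}$ is transitive, then $(\varepsilon,\delta)$-UCC and $(\varepsilon,\delta)$-NPDO coincide. If it is not transitive, then:*

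- *every pair $0\le q\le p\le1$ satisfying (5) arises from an $(\varepsilon,\delta)$-UCC mechanism with two inputs;*
- *the constant $1/(1+e^{\varepsilon'-\varepsilon})$ cannot be lowered for any $\varepsilon'\ge\varepsilon$;*
- *for $\delta<1$, there is no finite $\varepsilon'$ such that $(\varepsilon,\delta)$-UCC implies $(\varepsilon',\delta)$-NPDO.*

**(c)** *Let $\mathcal X=\mathcal Y=\mathbb Z$, with integers neighboring when they differ by at most one. There is a $(0,0)$-UCC mechanism with constant view whose output $Y$ is always even and satisfies $\mathbb E|Y-x|\le5/2$ on every input $x$. Every $(\varepsilon,\delta)$-NPDO mechanism with even outputs has*

$$\sup_x\mathbb E|Y-x|\ge\frac1{18(\varepsilon+\delta)},$$

*where the right side is infinite if $\varepsilon=\delta=0$.*

**(d)** *Suppose $\delta<1$. If $e^\varepsilon$ and $\delta$ are rational, it is coNP-complete to decide whether a finite mechanism, given by its relations and a table of rational probabilities in binary, is $(\varepsilon,\delta)$-UCC. Hardness holds with two inputs, one view, and a reflexive output relation.*

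*Without any rationality or complexity assumption, for infinitely many $N$ there is an output relation on $N$ points for which every semidefinite lift of the set of $(\varepsilon,\delta)$-UCC tables with two neighboring inputs and one view has size $2^{\Omega(N^{1/13})}$.*

Part (a) contains the sufficiency theorem of [Ano26]. The subcoupling supplied by NPDO is a $t$-weighted matching for every $t$, supported on routes with $i=0$ and $j\le1$. Its length is at most its mass, so the additive term in (4) is at most $\delta+\gamma-\delta\gamma$.

Parts (b)–(d) strengthen the separation. The earlier example misses $(0,0)$-NPDO by $1/3$. Part (b) shows that the largest possible gap is $1/2$ and describes the extreme cases for all parameters. Reflexivity cannot simply be dropped there: under the empty output relation, a constant mechanism is $(0,0)$-UCC but satisfies no nontrivial NPDO inequality.

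Part (d) shows that the failure of necessity is not specific to NPDO. On a finite space, NPDO is decided by maximum flow and has a linear lift of size $O(N^2)$ for two inputs. Unless NP = coNP, no condition with polynomial-size witnesses checkable in polynomial time is equivalent to UCC. This is a statement about the exact property. The reduction uses exponentially small margins and does not show hardness of approximating $\delta$.

**Relation to prior work.** The definition of UCC, the use of the three-point path, and the tightness argument for countable matchings come from [Ano26]. The matching characterization of NPDO is due to [ZSCM23] and parallels the Strassen theorem for approximate liftings [Sat16, BEH+19]. Later work treats advanced composition [ZZCS24], universally closest refinements [CX24], and interactive pipelines [CSZZ26], taking neighbor preservation as the hypothesis.

Kantorovich-type liftings with a single multiplicative or skewed test function appear in [CGPX14, CMP18]. For fixed $t$, our proof of (a) is a duality argument in that tradition. It must also handle the constraints on complementary events and produce one witness for all $\gamma$.

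Hardness of verifying privacy is known for distributions described succinctly by circuits [GNP20], while in (d) the distributions are written out. Our reduction borrows the idea of obtaining hardness from one squared linear form [PV91], and the standard linearization of positive quadratic terms by closure constraints [Pic76]. It is also related to parametric cut problems with exponentially many breakpoints [Car83]. The semidefinite bound is a reduction to the theorem of Lee, Raghavendra, and Steurer [LRS15].

**Proof ideas.** The dual variables of (2) and (3) are an acceptance probability and an additive privacy error. An envelope operation turns any such variables into an admissible context, which gives (a). Contexts taking three values give (b). For (c), heavy-tailed noise is smoothed until a family of alternating series becomes nonnegative. For (d), the context's parameter $t=e^\eta$ serves as the one nonlinear variable of an otherwise tractable optimization problem.

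**Organization.** Section 2 reduces contexts to scalar tests and lists the outside results used. Section 3 outlines the arguments. Section 4 proves the four parts in order.

## 2 Preliminaries

**Execution laws.** For a law $P$ and a bounded function $k$ on $\Omega$, write $Pk=\sum_aP(a)k(a)$. The point mass at $a$ is $\mathbf 1_a$, and $u_+=\max\{u,0\}$.

**Contexts.** Only the probability that a context assigns to one event matters.

**Definition 2.1 (Tests and composable pairs).** *For $t\ge1$ and $\gamma\in[0,1]$, a $(t,\gamma)$-test is a function $k:\Omega\to[0,1]$ such that*

$$k(a)\le tk(b)+\gamma,\qquad1-k(b)\le t(1-k(a))+\gamma\qquad(aRb).\tag{6}$$

*An ordered pair $(P,Q)$ is $(\varepsilon,\delta)$-composable if $Pk\le e^\varepsilon t\,Qk+\delta+\gamma$ for all $t,\gamma$ and all $(t,\gamma)$-tests $k$.*

If $K$ is $(\eta,\gamma)$-admissible, then $K(\cdot,A)$ is an $(e^\eta,\gamma)$-test, by admissibility for $A$ and its complement and by symmetry of $R$. Conversely, every test defines an admissible kernel with two outcomes. Hence $M$ is $(\varepsilon,\delta)$-UCC exactly when $(P_x,P_{x'})$ is $(\varepsilon,\delta)$-composable for every ordered neighboring pair.

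A test remains a test when $t$ or $\gamma$ increases. By continuity, it suffices to verify composability for $t>1$ and $\gamma>0$.

Set

$$\chi(u)=tu+\gamma,\qquad\psi(u)=1-\frac{1-u-\gamma}t,\qquad\varphi=\min\{1,\chi,\psi\}.$$

Then (6) says that $k(a)\le\varphi(k(b))$. On $[0,1]$, the map $\varphi$ is continuous and nondecreasing, and $\varphi(u)\ge u$. Superscripts on these three maps denote iteration.

**Semidefinite lifts.** A semidefinite lift of size $m$ of a set represents it as a linear image of an affine slice of the cone of $m\times m$ positive semidefinite matrices. The cut polytope $\mathrm{CUT}_n$ is the convex hull of the edge indicator vectors of cuts in the complete graph on $n$ vertices.

**Fact 2.2 (Minimax and complexity).** *The following results are used as cited.*

1. *Let $\mathcal C$ be a nonempty compact convex subset of a Hausdorff topological vector space, and let $\mathcal W$ be a nonempty convex set. If $L:\mathcal W\times\mathcal C\to\mathbb R$ is affine in each argument and continuous in the second, then $\inf_{\mathcal C}\sup_{\mathcal W}L=\sup_{\mathcal W}\min_{\mathcal C}L$* [Fan53].
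2. *Deciding whether a graph has a cut with more than a given number of edges is NP-complete* [GJS76].
3. *Whether a system of sign conditions on univariate rational polynomials, given by their full coefficient lists, has a real solution is decidable in polynomial time* [BKR86].
4. *The least size of a semidefinite lift of a polytope equals the positive semidefinite rank of its slack matrix* ([GPT13]; see [LRS15, Proposition 1.10]). *For $\mathrm{CUT}_n$ this rank is $2^{\Omega(n^{2/13})}$* [LRS15, Corollary 1.2].

## 3 Overview

**Weighted matchings.** On a route $(a,b,i,j)$, compare rejection probabilities over the $i$ steps nearest $a$ and acceptance probabilities over the other $j$ steps. The resulting group privacy inequality is

$$1\le t^i(1-k(a))+t^jk(b)+([i]+[j])\gamma.\tag{7}$$

Its three coefficients are the three prices in (1)–(3). Part (a) says that these inequalities account for every valid composition guarantee.

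**The extremal pairs.** Take a path $a_0,a_1,a_2$ with laws $P=(3/4,0,1/4)$ and $Q=(1/4,0,3/4)$, and let $\varepsilon=0$. For $1\le t\le3$, leave mass $t/4$ at $a_0$ and mass $1/4$ at $a_2$. Send the remaining $(3-t)/4$ along $(a_0,a_2,0,2)$. Constraint (2) at $a_2$ becomes $(t-1)^3\ge0$, and (3) becomes $(t-1)^2\ge0$. The matching changes with $t$, a freedom that NPDO does not allow. Laws on the endpoints of this path turn out to be extremal in (b) for all parameters.

**Rounding.** Distinct even integers are never neighbors. NPDO therefore forces an even output to be differentially private, even though it is hidden. A context is still constrained at the odd integers, and suitable noise lets us pass its inequalities through them without loss.

**Hardness.** At $\varepsilon=\delta=0$, it suffices to consider functions $t^\ell$, where $\ell$ is an integer labeling that changes by at most one along each edge. We put $Q$ on the tails and $P$ on the heads of the arcs of some short directed paths. After a small perturbation of $P$, only labelings that rise along every arc can violate composability. Each path then has one free height, which encodes a bit. The perturbation writes an objective in these bits and in $t$ whose maximum detects a large cut.

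## 4 Proof of the Main Theorem

### 4.1 Characterization via weighted matchings

We first transport a test through a matching, and then construct a matching from the composition inequalities.

**Lemma 4.1 (Transport along routes).** *If $w$ is a $t$-weighted matching of $(P,Q)$ and $k$ is a $(t,\gamma)$-test, then*

$$Pk\le e^\varepsilon t\,Qk+1-\operatorname{mass}(w)+\gamma\operatorname{len}(w).$$

*Proof.* For a route $(a,b,i,j)$, choose $c$ on a shortest path with $d(a,c)=i$ and $d(c,b)=j$. Iterating (6) gives

$$1-k(c)\le t^i(1-k(a))+[i]\gamma,\qquad k(c)\le t^jk(b)+[j]\gamma.$$

Their sum is (7). Multiply (7) by $w(r)$, sum over routes, and apply (1) and (2). This gives $\operatorname{mass}(w)\le1-Pk+e^\varepsilon t\,Qk+\gamma\operatorname{len}(w)$. □

**Lemma 4.2 (Existence of weighted matchings).** *If $(P,Q)$ is $(\varepsilon,\delta)$-composable, then for every $t\ge1$ it has a $t$-weighted matching of mass at least $1-\delta$.*

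*Proof.* Let $\mathcal W$ be the set of finitely supported $w\ge0$ satisfying (1). Let $\mathcal C=[0,1]^\Omega\times[0,1]$ with the product topology. For $(k,\gamma)\in\mathcal C$, where $k$ need not be a test, put

$$g(r)=1-t^jk(b)-([i]+[j])\gamma,\qquad L(w;k,\gamma)=e^\varepsilon t\,Qk+\gamma+\sum_rw(r)g(r).$$

This function satisfies the hypotheses of Fact 2.2(1).

Fix $(k,\gamma)$. Optimizing separately over the routes from each $a$ gives

$$\sup_{w\in\mathcal W}L=e^\varepsilon t\,Qk+\gamma+Py,\qquad y(a):=\Big(\sup_{r\text{ from }a}t^{-i}g(r)\Big)_+.$$

Define the envelope

$$k^*(a)=\inf\{\varphi^{d(a,b)}(k(b)):d(a,b)<\infty\}.$$

Taking $b=a$ shows that $k^*\le k$. If $aRa'$, then $d(a,b)\le d(a',b)+1$, and the properties of $\varphi$ give $k^*(a)\le\varphi(k^*(a'))$. Thus $k^*$ is a $(t,\gamma)$-test.

We claim that $y\ge1-k^*$. Fix $a,b$ with $n=d(a,b)<\infty$. It suffices to prove $y(a)\ge1-\varphi^n(k(b))$, and we may assume $\varphi^n(k(b))<1$. The orbit of $k(b)$ under $\varphi$ is nondecreasing, and so is the function $\chi-\psi$. The iteration therefore uses $\chi$ for its first $j$ steps and $\psi$ for the remaining $i=n-j$, for some $j$. Hence

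$$1-\varphi^n(k(b))=1-\psi^i(\chi^j(k(b)))=t^{-i}g(a,b,i,j)\le y(a).$$

This proves the claim. Composability now yields

$$\sup_{w\in\mathcal W}L\ge e^\varepsilon t\,Qk^*+\gamma+1-Pk^*\ge1-\delta.$$

Write $\operatorname{col}_b(w)$ for the left side of (2). Minimizing $L$ coordinatewise over $\mathcal C$ and applying Fact 2.2(1), we obtain

$$\sup_{w\in\mathcal W}\Big\{\operatorname{mass}(w)-\sum_b\big(\operatorname{col}_b(w)-e^\varepsilon tQ(b)\big)_+-(\operatorname{len}(w)-1)_+\Big\}\ge1-\delta.$$

Any $w\in\mathcal W$ can be made feasible while losing no more mass than these penalties. First scale down the routes to each overfull $b$ until (2) holds. Since $t^j\ge1$, the lost mass is at most the excess. If the length still exceeds one, scale down all routes with $i+j\ge1$ until (3) holds. These routes have $[i]+[j]\ge1$, so again the loss is at most the excess.

Thus there are $t$-weighted matchings $w_n$ of mass at least $1-\delta-1/n$. The set of routes is countable, so a subsequence converges pointwise to some $w$. Fatou's lemma preserves (1)–(3). For finite $F\subseteq\Omega$, only finitely many routes have both ends in $F$. Under every $w_n$, the other routes carry mass at most $P(\Omega\setminus F)+e^\varepsilon tQ(\Omega\setminus F)$. This bound can be made arbitrarily small, so $\operatorname{mass}(w)\ge1-\delta$. □

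Lemmas 4.1 and 4.2 prove Theorem 1.1(a).

### 4.2 The optimal converse

In this subsection $R$ is reflexive, so $S\subseteq R(S)$.

**Lemma 4.3 (Three-valued tests).** *If $(P,Q)$ and $(Q,P)$ are $(\varepsilon,\delta)$-composable, then $p=P(S)$ and $q=Q(R(S))$ satisfy (5).*

*Proof.* Let $k$ equal $k_0$ on $S$, $k_1$ on $R(S)\setminus S$, and $0$ elsewhere, where $1\ge k_0\ge k_1\ge0$. No point of $S$ is related to a point outside $R(S)$. Hence $k$ is a test whenever $k_1\le\varphi(0)$ and $k_0\le\varphi(k_1)$. In that case composability gives

$$k_0(p-e^\varepsilon tq)\le\delta+\gamma.$$

The choice $t=1$, $\gamma=k_1=1/2$, $k_0=1$ gives $p\le e^\varepsilon q+\delta+1/2$. For arbitrary $t$, choose $\gamma=k_1=1/(t+2)$ and $k_0=(t+1)/(t+2)$. Then $\varphi(0)=k_1$ and $\chi(k_1)=\psi(k_1)=k_0$, so

$$p\le e^\varepsilon tq+\delta+\frac{1+\delta}{1+t}.\tag{8}$$

Thus $p\le\Psi(q)$. Apply this bound to $(Q,P)$ and $S'=\Omega\setminus R(S)$. Since $R(S')\subseteq\Omega\setminus S$ and $\Psi$ is nondecreasing, we get $1-q\le\Psi(1-p)$. □

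No further restriction holds once the relation contains two points at distance two.

**Lemma 4.4 (Extremal endpoint laws).** *Suppose $a_0Ra_1Ra_2$ and $a_0$ is not related to $a_2$. Let $0\le q\le p\le1$ satisfy (5), and put*

$$P=p\mathbf 1_{a_0}+(1-p)\mathbf 1_{a_2},\qquad Q=q\mathbf 1_{a_0}+(1-q)\mathbf 1_{a_2}.$$

*Then $(P,Q)$ and $(Q,P)$ are $(\varepsilon,\delta)$-composable. For $S=\{a_0\}$ we have $P(S)=p$ and $Q(R(S))=q$.*

*Proof.* The last assertion is immediate. Let $k$ be a $(t,\gamma)$-test, and put $k_i=k(a_i)$ and $z=k_0-k_2$. If $z\le0$, then $Pk\le Qk$. Assume $z>0$, and set

$$\lambda=\delta+\min\Big\{\frac12,\frac{1+\delta}{1+t}\Big\},\qquad\gamma'=\gamma+(t-1)k_2.$$

Since $p\le\Psi(q)$, we have $p-e^\varepsilon tq\le\lambda$. Therefore

$$Pk-e^\varepsilon t\,Qk=(p-e^\varepsilon tq)z-(e^\varepsilon t-1)k_2\le\lambda z-(t-1)k_2.$$

It remains to prove $\lambda z-\delta\le\gamma'$.

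The first inequality in (6) gives $k_1\le k_2+\gamma'$ and then $k_0\le k_2+(t+1)\gamma'$. The second gives

$$1-k_2-\gamma'\le1-k_1\le t(1-z)-tk_2+\gamma.$$

Consequently

$$\gamma'\ge\frac z{t+1}\qquad\text{and}\qquad\gamma'\ge\frac{1-t(1-z)}2.$$

Both right sides equal $1/(t+2)$ at $z_0=(t+1)/(t+2)$. At the points $0$, $z_0$, and $1$, the affine function $\lambda z-\delta$ is at most $0$, $1/(t+2)$, and $1/2$, respectively. It therefore lies below the first bound on $[0,z_0]$ and below the second on $[z_0,1]$.

For $(Q,P)$, exchange $a_0$ with $a_2$ and replace $(p,q)$ by $(1-q,1-p)$. □

*Proof of Theorem 1.1(b).* Lemma 4.3 gives (5). The stated conversion is (8) with $\delta=0$ and $t=e^{\varepsilon'-\varepsilon}$.

If $R$ is transitive, the indicator of $R(S)$ is a $(1,0)$-test. UCC then gives $P_x(S)\le P_x(R(S))\le e^\varepsilon P_{x'}(R(S))+\delta$, which is NPDO. The reverse implication holds for every relation [Ano26, Theorem 1.1].

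If $R$ is not transitive, Lemma 4.4 realizes all the claimed pairs. For the last two assertions, let $h(u)=1-(1-\sqrt u)_+^2$. The inequality $(1+t)u+1/(1+t)\ge2\sqrt u$, applied with $u=\min\{1,e^\varepsilon r\}$, shows that

$$\Psi(r)\ge\delta+h(e^\varepsilon r)\ge\delta+h(r).\tag{9}$$

For $\delta=0$ and $t=e^{\varepsilon'-\varepsilon}$, choose

$$p=1-\frac{t^2}{(1+t)^2},\qquad q=\frac{e^{-\varepsilon}}{(1+t)^2}.$$

Then $h(e^\varepsilon q)=p$. Also $h(e^\varepsilon(1-p))\ge1-q$, because $1-e^{-\varepsilon/2}\le t(e^{\varepsilon/2}-1)$. Thus (5) holds, while $p-e^{\varepsilon'}q=1/(1+t)$.

For $\delta<1$, choose $0<\sqrt q\le(1-\delta)/2$ and $p=\delta+\sqrt q$. Then $p^2\le\delta+q$. By (9),

$$\Psi(q)\ge\delta+\sqrt q=p,\qquad\Psi(1-p)\ge\delta+1-p^2\ge1-q.$$

Finally, $p-e^{\varepsilon'}q>\delta$ whenever $\sqrt q<e^{-\varepsilon'}$. □

### 4.3 The separating rounding mechanism

Define

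$$\tau(n)=\frac3{(|n|+1)(|n|+2)(|n|+3)}=\frac12\binom{|n|+3}3^{-1}\qquad(n\in\mathbb Z).$$

Telescoping gives $\sum_n\tau(n)=1$ and $\sum_n|n|\tau(n)=3/2$. Since $\binom{m+3}3=\prod_{i=1}^3(1+m/i)$ is increasing and submultiplicative in $m\ge0$,

$$\tau(n-m)\le\binom{m+3}3\tau(n)\qquad(m\ge0).\tag{10}$$

> **EvenRound: Rounding with no loss in composition.**
>
> **Input:** An integer $x$.
> **Output:** An even integer $Y$. The view is constant, so the random choices are hidden.
> **Guarantee:** The mechanism is $(0,0)$-UCC, and $\mathbb E|Y-x|\le5/2$.
>
> 1. Sample $T$ from $\tau$.
> 2. If $x+T$ is odd, sample $B$ uniformly from $\{-1,1\}$. Otherwise take $B=-2,0,2$ with probabilities $1/8,3/4,1/8$.
> 3. Return $Y=x+T+B$.

**Lemma 4.5 (Lossless rounding).** *EvenRound satisfies its stated guarantee.*

*Proof.* The expected error is at most $\mathbb E|T|+\mathbb E|B|\le3/2+1$. The output law vanishes at odd integers. At even $y$ it is $P_x(y)=\rho(y-x)$, where

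$$\rho(n)=\frac18\sum_{m=0}^4\binom4m\tau(n+2-m).$$

Fix $t>1$ and put $s=1/t$. We first prove that

$$\sum_{m\ge0}(-s)^m\rho(n-m)\ge0\qquad(n\in\mathbb Z).\tag{11}$$

The sum equals $\frac18\sum_{m\ge0}c_m\tau(n+2-m)$, where $\sum_mc_mz^m=(1+z)^4/(1+sz)$. The coefficients are

$$c_0=1,\qquad c_1=4-s,\qquad c_2=6-4s+s^2\ge3,\qquad c_3=\frac{1-(1-s)^4}s,$$

and $c_{4+j}=(-s)^j(1-s)^4$ for $j\ge0$. The only negative ones have odd $j$. For $j\ge1$ we have $\binom{j+5}3\le5\binom{j+3}3$. By (10), the negative terms of $\sum_mc_m\tau(n+2-m)$ have total absolute value at most

$$5(1-s)^4\tau(n)\sum_{j\text{ odd}}\binom{j+3}3s^j=\frac52\Big(1-\frac{(1-s)^4}{(1+s)^4}\Big)\tau(n).$$

This is less than $c_2\tau(n)$, which proves (11).

Now define the absolutely summable sequence

$$\alpha(n)=\sum_{m\ge0}s^{m+1}\big(tP_x(n-m)-P_{x+1}(n-m)\big).$$

It satisfies $t\alpha(n)-\alpha(n-1)=tP_x(n)-P_{x+1}(n)$ and $\sum_n\alpha(n)=1$. For even $n$, it equals the sum in (11) at $n-x$. For odd $n$, it equals $s\alpha(n-1)$. Hence $\alpha$ is a probability distribution, and every $(t,\gamma)$-test satisfies

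$$P_{x+1}k-tP_xk=\sum_n\alpha(n)\big(k(n+1)-tk(n)\big)\le\gamma.$$

The reflection $y\mapsto-y$ carries $P_x$ to $P_{-x}$ and preserves tests, which gives the comparison in the other direction. Equal inputs need no argument. □

**Lemma 4.6 (Rounding under NPDO).** *Every $(\varepsilon,\delta)$-NPDO mechanism on $\mathbb Z$ with even outputs satisfies the lower bound in Theorem 1.1(c).*

*Proof.* Let $A$ be a set of even integers and $S=\mathcal V\times A$. Every execution in $R(S)\setminus S$ has odd output. NPDO therefore gives $\Pr_{x+1}[Y\in A]\le e^\varepsilon\Pr_x[Y\in A]+\delta$, and so

$$\Pr\nolimits_{x+1}[Y\in A]-\Pr\nolimits_x[Y\in A]\le1-e^{-\varepsilon}+\delta\le\varepsilon+\delta.$$

Suppose $D=\sup_x\mathbb E|Y-x|$ is finite. Odd inputs force $D\ge1$, so $n=\lceil8D\rceil\le9D$. By Markov's inequality, the event $Y\ge n/2$ has probability at most $1/4$ on input $0$ and at least $3/4$ on input $n$. Hence $1/2\le n(\varepsilon+\delta)\le9D(\varepsilon+\delta)$. □

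Lemmas 4.5 and 4.6 prove Theorem 1.1(c).

### 4.4 Hardness via integer labelings

In this subsection $\Omega$ is finite. A *labeling* is a map $\ell:\Omega\to\mathbb Z$ with $|\ell(a)-\ell(b)|\le1$ whenever $aRb$. For $t>0$, $t\ne1$, put

$$G(t,\ell)=\frac{P(t^\ell)-t\,Q(t^\ell)}{t-1},$$

where $P(t^\ell)=\sum_aP(a)t^{\ell(a)}$.

**Lemma 4.7 (Integer labelings suffice).** *If $G(t,\ell)>0$ for some $t>1$ and some labeling $\ell$, then some $(t,0)$-test satisfies $Pk>tQk$. If $G(t,\ell)\le0$ for all $t>0$, $t\ne1$, and all labelings $\ell$, then $(P,Q)$ and $(Q,P)$ are $(0,0)$-composable.*

*Proof.* For the first assertion, scale $t^\ell$ by a positive constant until its maximum is at most $1-1/t$. The result satisfies (6) with $\gamma=0$.

For the second, let $k$ be a $(t,\gamma)$-test with $t>1$ and $\gamma>0$. The positive function $g=k+\gamma/(t-1)$ satisfies $g(a)\le tg(b)$ for $aRb$. Thus $\ell_u=\lfloor\log_tg+u\rfloor$ is a labeling for each $u\in[0,1)$. Pointwise,

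$$\int_0^1t^{\ell_u-u}\,du=g\int_0^1t^{-u}\,du.$$

Integrating $P(t^{\ell_u})\le tQ(t^{\ell_u})$ against $t^{-u}du$ gives $Pg\le tQg$, that is, $Pk\le tQk+\gamma$. The same argument applies to $(Q,P)$, because

$$G(1/t,-\ell)=\frac{Q(t^\ell)-tP(t^\ell)}{t-1}.\qquad\square$$

A *closure instance* consists of a finite set $I$ not containing $0$, a set $C\subseteq I\times I$, and a function

$$H(z,\xi)=\alpha_0-z^2+\sum_{i\in I}(\alpha_i+\beta_iz)\xi_i.$$

Here $z$ ranges over $\mathbb R$, and $\xi\in\{0,1\}^I$ ranges over the *closed* vectors, meaning those with $\xi_i\le\xi_j$ for all $(i,j)\in C$. For weights $\omega=(\omega_{ij})_{1\le i<j\le n}$, let $\operatorname{mc}(\omega)\ge0$ be the maximum weight of a cut, the empty cut included.

**Lemma 4.8 (Cuts as closures with one square).** *For $\omega\in[-1,1]^{\binom n2}$ and $\kappa\in\mathbb R$, there is a closure instance with $|I|=n^2+n$ and*

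$$\max H=\operatorname{mc}(\omega)-\kappa.$$

*The maximum is attained at some $z>0$. The data $I,C,\beta$ depend only on $n$, and $\alpha$ is an affine function of $(\omega,\kappa)$. The entries of $\beta$ and the coefficients of this affine function are integers of $O(n)$ bits, computable in polynomial time.*

*Proof.* Take bits $u_i,\bar u_i$ for $1\le i\le n$, with no constraint between them. Put

$$c_i=n4^i,\qquad\sigma_i=u_i-\bar u_i,\qquad m_i=u_i+\bar u_i-1,\qquad Z=\sum_ic_i\sigma_i.$$

Note that $\sigma_i^2+m_i^2=1$. Define

$$A=\sum_{i<j}2c_ic_j(m_im_j-\sigma_i\sigma_j)-\sum_ic_i^2,\qquad B=\sum_{i<j}\omega_{ij}(u_i\bar u_j+\bar u_iu_j).$$

Since

$$m_im_j-\sigma_i\sigma_j=2u_i\bar u_j+2\bar u_iu_j-(u_i+\bar u_i+u_j+\bar u_j)+1,$$

the only nonlinear monomials in $A+B$ are $u_i\bar u_j$ with $i\ne j$. Each has coefficient at least $4c_ic_j-1>0$.

Obtain $H$ from $A+B-\kappa+2zZ-z^2$ by replacing each such monomial with a new bit $y_{ij}$, subject to $y_{ij}\le u_i$ and $y_{ij}\le\bar u_j$. This is a closure instance. For fixed $u,\bar u$, the best choices are $y_{ij}=u_i\bar u_j$ and $z=Z$, with value $A+Z^2+B-\kappa$.

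Using $\sum_{i<j}c_i\le c_j/3$ and $|m_j|=m_j^2$, we have

$$A+Z^2=\sum_{i<j}2c_ic_jm_im_j-\sum_jc_j^2m_j^2\le-\frac13\sum_jc_j^2m_j^2.$$

If some $m_j\ne0$, then $A+Z^2+B\le-16n^2/3+n^2<0$. Otherwise $\bar u=1-u$, so $A+Z^2=0$ and $B$ is the weight of the cut defined by $u$. This proves the formula for $\max H$.

When $\bar u=1-u$, the last term of $Z$ dominates the others, so $Z\ne0$. Exchanging $u$ and $\bar u$ preserves the cut and negates $Z$. Hence some maximizer has $z>0$. □

The next lemma encodes a closure instance in two execution laws.

**Lemma 4.9 (Path gadget).** *For every closure instance there are a reflexive symmetric relation on $6|I|+8$ points, depending only on $(I,C)$, and laws $P,Q$ with the following properties.*

1. *If $H(z,\xi)>0$ for some $z>0$ and some closed $\xi$, then $G(t,\ell)>0$ for some $t>1$ and some labeling $\ell$.*
2. *If $\max H\le0$, then $G(t,\ell)\le0$ for all $t>0$, $t\ne1$, and all labelings $\ell$.*

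*Proof.* Substitute $z=t-1/t$ and define Laurent polynomials

$$f_i(t)=(t-1)(\alpha_i+\beta_iz)\quad(i\in I),\qquad f_0(t)=(t-1)^2(\alpha_0-z^2)-\sum_{i\in I}f_i(t).$$

The exponents of $f_i$ lie between $-1$ and $2$. Those of $f_0$ lie between $-2$ and $4$, and its two extreme coefficients equal $-1$. For $\xi\in\{0,1\}^I$,

$$f_0(t)+\sum_{i\in I}t^{\xi_i}f_i(t)=(t-1)^2H(z,\xi).\tag{12}$$

*Construction.* Take a *base path* with vertices $(0,p)$ for $-2\le p\le5$. For each $i\in I$, take a path with vertices $(i,p)$ for $-2\le p\le3$. On every path, including the base, give the arc $e:(i,p)\to(i,p+1)$ the weight $f_e$ equal to the coefficient of $t^p$ in $f_i$. The first and last base arcs have weight $-1$. The first arc of every other path has weight $0$.

Let $R$ be the smallest reflexive symmetric relation that relates:

- the two ends of every arc;
- each $(i,p)$ with $i\in I$ to both $(0,p)$ and $(0,p+1)$;
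- $(i,1)$ to $(j,0)$ for each $(i,j)\in C$.

Its diameter is at most $9$. Choose any integer $W\ge\sum_e|f_e|$, and set $\theta=1/(2W^{10})$. Let $m$ be the number of arcs, and write $e^-,e^+$ for the tail and head of $e$. Define

$$Q=\frac1m\sum_e\mathbf 1_{e^-},\qquad P=\frac1m\sum_e\big(\mathbf 1_{e^+}+\theta f_e(\mathbf 1_{e^+}-\mathbf 1_{e^-})\big).$$

Both have total mass one. The first vertex of a path has $P$-mass $\theta/m$ or $0$, and every other vertex has $P$-mass at least $(1-\theta W)/m>0$. Thus both are laws.

For a labeling $\ell$ we have $mG(t,\ell)=\sum_eG_e$, where, with $j=\ell(e^-)$,

$$G_e=\begin{cases}\theta f_et^j&\text{if }\ell(e^+)=j+1,\\-t^j&\text{if }\ell(e^+)=j,\\-t^j-(1+\theta f_e)t^{j-1}&\text{if }\ell(e^+)=j-1.\end{cases}$$

Call $e$ *rising* in the first case. Every other arc satisfies

$$G_e\le-\tfrac12\max\{t^{\ell(e^-)},t^{\ell(e^+)}\}.\tag{13}$$

*Labelings in which all arcs rise.* Adding a constant to $\ell$ preserves the sign of $G$. We may therefore assume $\ell(0,p)=p$ and $\ell(i,p)=p+\xi_i$ for integers $\xi_i$. The edges to the base path say exactly that $\xi_i\in\{0,1\}$. The edge from $(i,1)$ to $(j,0)$ then says exactly that $\xi_i\le\xi_j$. These labelings thus correspond to the closed vectors, and (12) gives

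$$mG(t,\ell)=\theta(t-1)^2H(t-1/t,\xi).$$

Since $t\mapsto t-1/t$ maps $(1,\infty)$ onto $(0,\infty)$, this proves the first assertion. It also proves the second for these labelings.

*All other labelings.* Suppose some arc does not rise. We show that $G(t,\ell)\le0$. Only rising arcs of positive weight contribute positively, so assume that one exists. Among them choose $e$ maximizing $\Lambda=t^j$, where $j=\ell(e^-)$. The positive contributions total at most $\theta W\Lambda$. It suffices to find one arc contributing at most $-\theta W\Lambda$. Note that $\theta W\le1/2$.

If $1/W\le t\le W$, take any arc that does not rise. By (13) and the diameter bound, it contributes at most $-\Lambda/(2W^9)=-\theta W\Lambda$.

Suppose $t>W$. Some base vertex $(0,p)$ with $p\le3$ has label at least $j$. Indeed, if $e$ is a base arc, it is not the last one, and we take its tail. Otherwise its head $(i,p)$ has label $j+1$, and we take the neighbor $(0,p)$. Walk forward from this vertex to $(0,5)$. If the walk meets an arc that does not rise, the first such arc has tail label at least $j$ and contributes at most $-\Lambda/2$. If all arcs on the walk rise, the last has weight $-1$ and tail label at least $j+1$. It contributes at most $-\theta t\Lambda\le-\theta W\Lambda$.

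Suppose $t<1/W$. Since $f_e>0$, the arc $e$ is not the first of its path. We look for a base vertex $(0,p)$ with $p\ge-1$ and label at most $j$. If $e$ is a base arc, take its tail. Otherwise let its tail be $(i,p)$, where $p\ge-1$. If the arc entering $(i,p)$ does not rise, it contributes at most $-\Lambda/2$ and we are done. If it rises, then $(i,p-1)$ has label $j-1$, and its neighbor $(0,p)$ has label at most $j$.

Now walk backward from $(0,p)$ to $(0,-2)$. If the walk meets an arc that does not rise, the first such arc has head label at most $j$ and contributes at most $-\Lambda/2$. Otherwise the first base arc rises, has weight $-1$, and has tail label at most $j-1$. It contributes at most $-\theta\Lambda/t\le-\theta W\Lambda$. □

It remains to pass to general privacy parameters and draw the two conclusions.

*Proof of Theorem 1.1(d).* Let $\omega\in[-1,1]^{\binom n2}$ and $|\kappa|\le n^2$. Apply Lemmas 4.8 and 4.9, using one value $W=2^{O(n)}$ that is valid for all such $(\omega,\kappa)$. Add three points $o,o_P,o_Q$, each related only to itself. With $\mu=e^\varepsilon/(1+e^\varepsilon)$, put

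$$P'=\delta\mathbf 1_{o_P}+(1-\delta)\big(\mu P+(1-\mu)\mathbf 1_o\big),$$

$$Q'=\delta\mathbf 1_{o_Q}+(1-\delta)\big((1-\mu)Q+\mu\mathbf 1_o\big).$$

Let $M_{\omega,\kappa}$ have one view and two neighboring inputs with these laws. It has $N=6(n^2+n)+11$ outputs. Its output relation depends only on $n$, and its table is affine in $(\omega,\kappa)$.

Since $e^\varepsilon(1-\mu)=\mu$, every $k$ with values in $[0,1]$ and every $t\ge1$ satisfy

$$P'k-e^\varepsilon tQ'k\le\delta+(1-\delta)\mu(Pk-tQk),$$

$$Q'k-e^\varepsilon tP'k\le\delta+(1-\delta)(1-\mu)(Qk-tPk).$$

The first is an equality if $k(o_P)=1$ and $k(o)=k(o_Q)=0$. Any test on the gadget extends to a test with those values. As $\delta<1$, Lemmas 4.7–4.9 give

$$M_{\omega,\kappa}\text{ is }(\varepsilon,\delta)\text{-UCC}\iff\operatorname{mc}(\omega)\le\kappa.\tag{14}$$

*Completeness.* For rational $e^\varepsilon$ and $\delta$, weights in $\{0,1\}$, and integer $\kappa$, the table is computable in polynomial time. Fact 2.2(2) and (14) prove coNP-hardness.

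For membership in coNP, suppose a finite mechanism violates UCC at some ordered input pair and some $t$. For this $t$, the pairs $(k,\gamma)$ satisfying (6) and the box constraints form a polytope in $\mathbb R^{|\Omega|+1}$. The violated inequality is affine in $(k,\gamma)$, so it is violated at a vertex. A certificate names the input pair and $|\Omega|+1$ constraints that determine this vertex.

All coefficients have degree at most one in $t$. Cramer's rule therefore expresses the candidate vertex as a vector of rational functions of $t$, of polynomial degree and bit size, computable in polynomial time. The verifier asks whether some $t\ge1$ makes the determinant nonzero, the candidate feasible, and the composition inequality false. This takes polynomial time by Fact 2.2(3), and any positive answer exhibits a violating test.

*Semidefinite lifts.* Put $\kappa(\omega)=\frac12(1+\sum_{i<j}\omega_{ij})$ and

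$$\mathcal K_n=\{\omega:\operatorname{mc}(\omega)\le\kappa(\omega)\}=\Big\{\omega:1+\sum_{i<j}\omega_{ij}\sigma_i\sigma_j\ge0\text{ for all }\sigma\in\{\pm1\}^n\Big\}.$$

A nonnegative function on the cube with mean one has Fourier coefficients of absolute value at most one. Hence $\mathcal K_n\subseteq[-1,1]^{\binom n2}$. The second description shows that $\mathcal K_n$ is the polar of $2\,\mathrm{CUT}_n-(1,\dots,1)$. That polytope has the origin in its interior because its polar is bounded. Polarity transposes the slack matrix and so preserves its positive semidefinite rank. By Fact 2.2(4), every semidefinite lift of $\mathcal K_n$ has size $2^{\Omega(n^{2/13})}$.

By (14), $\mathcal K_n$ consists of the $\omega\in[-1,1]^{\binom n2}$ for which $M_{\omega,\kappa(\omega)}$ is UCC. A lift of size $s$ of the UCC tables therefore gives a lift of $\mathcal K_n$ of size $s+O(n^2)$: append diagonal entries $1\pm\omega_{ij}$ and impose the affine equations defining the table. Since $N=\Theta(n^2)$, it follows that $s\ge2^{\Omega(N^{1/13})}$. □
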